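# Adapting to Reactive Covariate Shift: Minimax Rates with Exact Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous covariate shift, a predictor is retrained for $T$ rounds from one labeled sample of size $N$. Zhang, Zhang, Zhao and Sugiyama (2023) bound its average excess risk by $\tilde O(N^{-1/2})$ plus the error of the density ratio estimates, which suggests that better ratios could remove the whole cost of drift. In this paper, we show that this fails when the environment can *react* to past predictors and test inputs. Even if the learner is given the exact ratios, the minimax excess risk under a variation budget $V$ is, up to logarithmic factors,

$$
\frac1{\sqrt N}+\min\left\{\frac{\sqrt T}{N},\ \Big(\frac{V}{N^2}\Big)^{1/3},\ \Big(\frac{V^2}{TN^2}\Big)^{1/5},\ \Big(\frac VT\Big)^{1/3}\right\}.
$$

All four regimes occur. For $T\ge N^{5/2}$ the rate is $N^{-1/2}+(V/T)^{1/3}$, which is the rate that Zhang et al. obtain with estimated ratios. The lower bound hides a sparse fingerprinting code in the drift. The matching learner averages the unlabeled stream over a window that depends on the input, and uses the labeled sample to remove the resulting bias.

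## 1 Introduction

Labels are often collected once, while the inputs that a model faces keep changing. Zhang et al. [1] formalized this as *continuous covariate shift*. The learner holds $N$ labeled points, receives one unlabeled point per round, and competes with the best predictor of each round. Their analysis has two steps. First, importance-weighted empirical risk minimization (IWERM) has average excess risk $\tilde O(N^{-1/2})$ plus the average error of the density ratios [1, Proposition 1]. Second, log-linear ratios can be estimated online, which gives the rate

$$
\tilde O\big(N^{-1/2}+T^{-1/2}+(V_T/T)^{1/3}\big), \tag{1}
$$

where $V_T$ is the cumulative $L_1$ variation of the input distribution [1, Theorem 3].

In this analysis, drift matters only because it makes the ratios hard to estimate. However, the first step treats the test distributions as fixed independently of the labeled sample. Deployed predictors often influence which inputs come next [2, 3]. They also carry information about the sample, so a reacting environment can gradually move to where that sample is misleading.

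We determine the resulting limit on what any density ratio estimator can achieve. We give the learner the *exact* ratios, allow it to use any algorithm, and prove that the minimax excess risk is $\tilde\Theta(N^{-1/2}+\rho)$, where

$$
\rho=\min\left\{\frac{\sqrt T}{N},\ \Big(\frac{V}{N^2}\Big)^{1/3},\ \Big(\frac{V^2}{TN^2}\Big)^{1/5},\ \Big(\frac VT\Big)^{1/3}\right\}. \tag{2}
$$

The lower bound (Theorem 1) loses no logarithms and needs only two hypotheses and ratios at most $2$. The upper bound (Theorem 2) holds for every bounded loss on a finite label set, with polylogarithmic dependence on the number of hypotheses.

**Technical Contributions.** An attack on the labeled sample must spend little variation, and it must not reveal the best predictor through the fresh unlabeled points. We meet both requirements by deleting a sparse, slightly biased set of inputs from a subpopulation. The size of this subpopulation trades the speed of the attack against its visibility, and the trade-off produces the exponent $1/5$. For the upper bound, we let each unlabeled point expire at a time determined by how much the ratio has varied *at that point*. Inputs with short windows have small total mass, which controls the variance. Inputs with long windows rarely change, which limits how often any one labeled point is needed to correct the bias.

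## 2 Preliminaries

This section reviews the closest work and the ideas we borrow.

**Learning under Drift.** Lower bounds with exponent $1/3$ are known for classification [4], stochastic optimization [5] and density estimation [6]. The tightness discussion in [1, Appendix D.6] appeals to [5]. These constructions fix the shifts in advance and hide them from the learner. Such an argument cannot work here, because IWERM with exact ratios attains $\tilde O(N^{-1/2})$ on every fixed sequence.

**Adaptive Data Analysis.** Differential privacy allows a sample to be reused [7], and $\tilde O(\sqrt k/\alpha^2)$ points suffice to answer $k$ adaptive statistical queries to accuracy $\alpha$ [8]. Nikolov and Tang [9] refine this bound for structured query sets. Fingerprinting attacks show that $\Omega(\sqrt k/\alpha)$ points are necessary [10, 11], and stronger bounds hold for mechanisms that must also be accurate on the sample [12]. The gap between the two general bounds is the subject of recent work by Gribelyuk et al. [13].

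These models have neither a variation budget nor a stream of fresh points from the queried distribution. The first term of (2) corresponds to the bound of Steinke and Ullman [11], and the second follows by charging their attack for its variation. The last two terms need a different construction. We take the use of one-time pads, correlation scores and the removal of accused users from [10, 11].

**Reusable Holdouts and Pseudo-Labels.** Our learner needs a holdout whose cost depends on how often each individual point is used (Proposition 1). We prove this from scratch, but claim no priority for its special case that simply counts queries; see [13]. Individual charging comes from [14], paying only for positive tests is the principle behind the sparse vector technique and target charging [15], and Lemma 4 uses the monitor argument of [8]. Our pseudo-labels are trained by multiplicative weights, as in [16], to satisfy the multiaccuracy condition used for covariate shift in [17].

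## 3 Limits of Adapting to Reactive Covariate Shift

In this section, we define the problem, show that IWERM can fail, and state the lower bound.

### 3.1 Problem Setup

Let $\mathcal Y$ be a finite label set, $\mathcal W$ a hypothesis set, and $\ell_w(x,y)\in[0,1]$ a loss. In the *offline stage*, the environment fixes a distribution $\mathcal D_0$ on $\mathcal X\times\mathcal Y$, unknown to the learner. The learner receives an i.i.d. sample $S_0$ of size $N$. We write $Pf=\mathbb E_{\mathcal D_0}[f]$.

In round $t\in[T]$ of the *online stage*, the environment chooses a function $r_t:\mathcal X\to[0,B]$ with $Pr_t=1$, which defines $\mathcal D_t(x,y)=r_t(x)\mathcal D_0(x,y)$. The learner receives the function $r_t$ and one fresh unlabeled point $x_t\sim\mathcal D_t(x)$, and outputs $\hat w_t\in\mathcal W$.

**Assumption 1 (Reactive Covariate Shift).** The environment chooses $r_t$ using only $\mathcal D_0$, its own randomness, and the history $(r_s,x_s,\hat w_s)_{s<t}$. Almost surely,
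$$V_T=\sum_{t=2}^T\|\mathcal D_t(x)-\mathcal D_{t-1}(x)\|_1=\sum_{t=2}^TP|r_t-r_{t-1}|\le V .$$

In particular, the environment never sees $S_0$. With $R_t(w)=P[r_t\ell_w]$, we use the performance measure of [1],
$$\mathfrak R_T=\frac1T\sum_{t=1}^T\Big(R_t(\hat w_t)-\min_{w\in\mathcal W}R_t(w)\Big).$$
We assume $0\le V\le T$, so that $\rho\le1$.

### 3.2 Importance-Weighted ERM under Reactive Shift

An elementary overfitting example shows that the guarantee of IWERM does not extend to Assumption 1.

**Example 1.** Let $N,T\ge2$ and $M\ge2N$. Let $x=(i,s)$ be uniform on $[M]\times\{\pm1\}$, with $y=s$ and $\ell_w=(w-y)^2/4$ for $w\in[-1,1]$. Take $r_1(i,s)=1+s\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_M\in(0,1/M)$ are algebraically independent. On the sample $(i_n,s_n)_{n\le N}$, IWERM outputs
$$\hat w_1=\frac{\sum_n(s_n+\varepsilon_{i_n})}{\sum_n(1+s_n\varepsilon_{i_n})}.$$
With probability at least $1/2$, the signs $s_n$ are not all equal. The numerator and denominator are then non-proportional affine forms in $\varepsilon$, so $\hat w_1$ determines the set $I=\{i_1,\dots,i_N\}$. For $t\ge2$, the environment plays $r_t(i,s)=1+s\mathbf 1\{i\in I\}$. IWERM then outputs $\hat w_t=1$, whereas the optimum is $|I|/M\le1/2$. Hence $\mathbb E\mathfrak R_T\ge1/64$, although $V_T\le(N+1)/M$ is arbitrarily small.

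### 3.3 A Lower Bound for All Learners

Example 1 could be defeated by rounding the predictor. The next result applies to every algorithm.

**Theorem 1.** *Let $\mathcal X=[-1,1]^2$, $\mathcal Y=\{\pm1\}$, $\{\pm1\}\subseteq\mathcal W\subseteq[-1,1]$, $\ell_w(x,y)=(1-ywx^{(1)})/2$ and $B=2$. There is a universal constant $c>0$ such that, for all $N,T\ge1$, all $0\le V\le T$ and every randomized learner, some environment satisfying Assumption 1 forces*
$$\mathbb E\mathfrak R_T\ge c\,\big(N^{-1/2}+\rho\big).$$

The proof is in Appendix A. The environment works in $k$ blocks inside a subpopulation of mass $\pi$. In each block it deletes inputs of total mass about $\mu$, with a hidden bias that determines the best predictor. A learner that predicts well from $S_0$ reveals which inputs it holds, and the environment then makes those inputs uninformative.

Up to constants, exhausting the sample takes $k\ge\mu\pi N^2$ blocks. The horizon and the budget require $k\le\min\{T,V/\mu\}$. The stream cannot detect the bias if $T/k\le\pi/\mu^2$. These constraints can be met with some $\pi\in[\mu,1]$ when $\mu\lesssim\rho$.

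## 4 A Matching Learner

We now take $\mathcal W$ finite with $K=|\mathcal W|$, and let $\tilde O$ hide a fixed power of $\log(2NTK|\mathcal Y|)$.

### 4.1 Reusing the Offline Sample

The learner touches $S_0$ only through an oracle. A query is a pair $(q,\theta)$, with $q:\mathcal X\times\mathcal Y\to[-1,1]$ and $\theta\in\mathbb R$. An answer is *$\alpha$-accurate* if "yes" implies $Pq\ge\theta-\alpha$ and "no" implies $Pq\le\theta+\alpha$.

**Proposition 1.** *Let $Q,U\ge1$ be integers and $\delta\in(0,1]$. Consider any analyst who may know $\mathcal D_0$, sees $S_0$ only through the answers, asks at most $Q$ adaptive queries, and ensures for every sequence of answers that*
$$\sup_{z}\sum_{q\text{ answered yes}}q(z)^2\le U. \tag{3}$$
*There is an oracle, depending only on $(N,Q,U,\delta)$, whose answers are all $\alpha$-accurate with probability at least $1-\delta$, where*
$$\alpha=\mathrm{polylog}(2NQU/\delta)\cdot\big(N^{-1/2}+\sqrt U/N\big).$$

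We call $U$ the *load* and take $\alpha\ge N^{-1/2}$.

**Selection.** Given numbers $A(w)$ and functions $q_w$, the routine $\mathrm{Select}(A,q)$ approximately minimizes $A(w)+Pq_w$. It raises a level $v$ from $\min A-1$ to $\min A+1$ in steps of $1/N$. At each level it asks $(-q_w,A(w)-v)$ for each $w$, and it returns the first $w$ that receives a yes. If there is no yes, it returns a minimizer of $A$.

### 4.2 Combining the Sample and the Stream

We may assume $V\ge1$, since $\rho\le N^{-1/2}$ at $V=1$. If the first term attains the minimum in (2), the learner outputs $\hat w_t=\mathrm{Select}(0,(r_t\ell_w/B)_w)$ in each round.

Otherwise, it divides time into $k=\lfloor T/m\rfloor$ blocks of length $m=\lceil\rho T/V\rceil$, followed by a shorter block $k+1$. Let $\bar r_j$ be the average of $r_t$ over block $j$. At the end of block $j\le k$, the learner selects $w_j$ and plays it throughout block $j+1$. It plays arbitrarily in the first block. If the second term attains the minimum, it takes $w_j=\mathrm{Select}(0,(\bar r_j\ell_w/B)_w)$. For the last two terms, it uses the following components.

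**Input-Dependent Windows.** Put $H=\lceil\rho^2N^2\rceil$, and let $J=\lfloor\log_2H\rfloor+1$ be the number of powers of two in $[1,H]$. Before block $j$, define
$$u_j(x)=V+\sum_{i=2}^{j-1}|\bar r_i(x)-\bar r_{i-1}(x)|,$$
and let $a_j(x)$ be the largest power of two not exceeding $\max\{1,H/u_j(x)\}$. A point $x$ that arrives in block $i$ is used for $a_i(x)$ blocks. Its weight in block $j$, and the ratio that these weights represent, are
$$\omega_{ij}(x)=\frac{\mathbf 1\{i\le j<i+a_i(x)\}}{a_i(x)},\qquad \tilde r_j=\sum_{i\le j}\omega_{ij}\bar r_i .$$

**Pseudo-Labels.** The learner keeps a conditional distribution $\eta(y\mid x)$, initially uniform. In round $t$ of block $j$, before looking at $x_t$, it sweeps through the functions
$$\phi(x,y)=\pm\, r_t(x)\mathbf 1\{a_j(x)=a\}\ell_w(x,y)/B,$$
over both signs, all $w\in\mathcal W$ and all $J$ values of $a$. For each one it asks $(q,2\alpha)$, where
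$$q(x,y)=\phi(x,y)-\sum_{y'}\eta(y'\mid x)\phi(x,y').$$
After a yes, it updates $\eta(y\mid x)\propto\eta(y\mid x)e^{\alpha\phi(x,y)}$ and restarts the sweep. It stops sweeping permanently after $U_0=\lceil2N\log|\mathcal Y|\rceil+1$ updates. With $\eta_t$ denoting the resulting distribution in round $t$, put $\hat\ell_{t,w}(x)=\sum_y\eta_t(y\mid x)\ell_w(x,y)$.

**Bias Correction.** The stream estimates $P[\tilde r_j\ell_w]$ by
$$A_j(w)=\frac1m\sum_{i\le j}\ \sum_{t\in\text{block }i}\omega_{ij}(x_t)\,\hat\ell_{t,w}(x_t).$$
The oracle supplies the rest of the risk:
$$w_j=\mathrm{Select}\left(\frac{A_j}{BJ},\ \Big(\frac{(\bar r_j-\tilde r_j)\ell_w}{BJ}\Big)_w\right). \tag{4}$$

### 4.3 Theoretical Guarantees

**Theorem 2.** *For every input space, loss $\ell\in[0,1]$, and finite $\mathcal W$ and $\mathcal Y$, the learner above ensures, against every environment satisfying Assumption 1,*
$$\mathbb E\mathfrak R_T\le\tilde O\big(B\,(N^{-1/2}+\rho)\big).$$

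For fixed $B\ge2$, Theorems 1 and 2 determine the minimax rate. When $1\le V\le N^2$, the regimes appear in the following order.

| Horizon | $\rho$ |
|---|---|
| $T\le(VN)^{2/3}$ | $\sqrt T/N$ |
| $(VN)^{2/3}\le T\le(VN^4)^{1/3}$ | $(V/N^2)^{1/3}$ |
| $(VN^4)^{1/3}\le T\le N^3/\sqrt V$ | $(V^2/(TN^2))^{1/5}$ |
| $T\ge N^3/\sqrt V$ | $(V/T)^{1/3}$ |

For example, at $V=N^{3/2}$ and $T=N^2$, both cube-root terms equal $N^{-1/6}$, while the minimax rate is $N^{-1/5}$.

**Remark 1 (comparison with previous work).** Up to logarithms, the $N^{-1/2}$ rate of [1, Proposition 1] remains attainable under reactive shift exactly when
$$T\lesssim N\qquad\text{or}\qquad V\lesssim\max\big\{N^{1/2},\ T^{1/2}N^{-1/4},\ TN^{-3/2}\big\}.$$
Next, suppose that $T\ge N^{5/2}$ and $\Delta=(V/T)^{1/3}\ge N^{-1/2}$. The first two terms of (2) are then at least $\Delta$, and so is the third, which equals $\Delta(\Delta T/N^2)^{1/5}$. Thus, for $T\ge N^{5/2}$ and every $V$, the minimax rate with exact ratios is the rate (1). ◁

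**Discussion on Assumptions.** The linear predictors of [1] are covered by passing to a net. For a $G$-Lipschitz loss on a subset of $\mathbb R^d$ with diameter $D$, this gives $\log K=O(d\log(2+GDN))$. The hidden factors are then polynomial in $d$, as in (1). Our learner knows $T$, $V$ and $B$, and it enumerates $\mathcal W$.

The lower bound uses the facts that the environment sees past test inputs and that ratios may vanish. Its ratios satisfy [1, Assumption 1], but they do not lie in a fixed low-dimensional log-linear family. For such a family, uniform convergence protects IWERM with exact ratios. Theorem 1 therefore limits the general reduction in [1] and its extension to rich ratio classes. It is not a lower bound for the realizable model of [1, Theorem 3].

## 5 Conclusion

We determined the minimax excess risk of reactive covariate shift with exact density ratios, up to logarithmic factors. Drift has a cost that no ratio estimator can remove, because it allows the environment to exhaust the labeled sample (Theorem 1). Input-dependent windows on the unlabeled stream reduce this cost as far as possible (Theorem 2). We leave open the rate for ratios bounded away from zero, and adaptation to an unknown budget.

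## A Omitted Details for Section 3

This appendix constructs the hard environment and proves Theorem 1.

### A.1 The Environment

Put $\mu=10^{-3}\rho$, and assume in this subsection that $\mu\ge N^{-1/2}$. Then $\mu N\ge1$ and $V\ge\rho^3N^2\ge1$.

**Parameters.** Set
$$m=\lceil2\mu T/V\rceil,\qquad k=\lfloor T/m\rfloor,\qquad g=\lceil64m\mu\rceil,$$
$$\pi=g\mu,\qquad \Gamma=20\sqrt{k/g},\qquad M=10^5(N+T)^2 .$$
We have $m\le T$, $km\ge T/2$ and $2\mu k\le V$. Also $g\le2+128\mu^2T/V$. The fourth term of (2) therefore gives $\pi\le2\mu+128\mu^3T/V\le1$. The first three terms give
$$\frac{g\mu^2N^2}{k}\le\frac{2mg\mu^2N^2}{T}\le\frac{4\mu^2N^2}{T}+\frac{9\mu^3N^2}{V}+\frac{512\mu^5TN^2}{V^2}\le10^{-4}.$$
Using $\mu N\ge1$ and the definition of $g$, we obtain
$$\pi N(\Gamma+2)=20\mu N\sqrt{gk}+2g\mu N\le\frac k4,\qquad \frac{2\sqrt{m\pi}}{g}\le\frac14. \tag{5}$$

**Offline Distribution.** An *atom* is a triple $o=(i,b,s)\in[M]\times[g]\times\{\pm1\}$. We call $i$ its *cell*, $(i,b)$ its *slot*, and $s$ its *sign*. The inputs are a null point $\bot$ and all pairs $(o,\kappa)$ with $\kappa\in\{0,1\}^k$. We embed them in $[-1,1]^2$ so that the first coordinate is the sign, or $0$ for $\bot$. All ratios equal $1$ outside this finite set.

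The environment draws an independent uniform key $\kappa_o\in\{0,1\}^k$ for each atom. The distribution $\mathcal D_0$ puts mass $1-\pi$ on $\bot$ and mass $\pi/(2gM)$ on each $(o,\kappa_o)$. All labels equal $1$.

**Shifts.** There are $k$ blocks of $m$ rounds, after which the distribution stays fixed. Each slot is *active* or *retired*, and all are initially active. At the start of block $j$, the environment draws $p_j$ uniformly from $(-1,1)$. Independently in each cell it deletes exactly one atom for the duration of the block, choosing $o=(i,b,s)$ with probability
$$\theta_{j,o}=\frac{1-sp_j\mathbf 1\{(i,b)\text{ is active}\}}{2g}.$$
Let $d_{j,o}$ indicate deletion, and put $e_{j,o}=d_{j,o}\oplus\kappa_o^j$, where $\kappa^j$ denotes bit $j$. Throughout the block, the ratio is
$$r(\bot)=1,\qquad r(o,\kappa)=\frac{2g}{2g-1}\mathbf 1\{\kappa^j=e_{j,o}\}.$$
Thus every cell keeps mass $\pi/M$, spread uniformly over its $2g-1$ surviving atoms. In particular, $Pr=1$ and $r\le2$. Each change of block costs at most $2\pi/(2g-1)\le2\mu$ in variation, so $V_T\le V$.

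**Retirement.** Let $\bar w_j\in[-1,1]$ be the learner's average output in block $j$. For an atom $o$ of sign $s$ whose slot is active in that block, put
$$\zeta_{j,o}=-s(1+sp_j)\frac{d_{j,o}-\theta_{j,o}}{1-\theta_{j,o}},$$
and put $\zeta_{j,o}=0$ otherwise. Since $1-\theta_{j,o}\ge(1+sp_j)/2$ for active slots,
$$|\zeta_{j,o}|\le2|d_{j,o}-\theta_{j,o}|\le2. \tag{6}$$
The *score* of $o$ is $X_{j,o}=\sum_{l\le j}\bar w_l\zeta_{l,o}$. After block $j$, a slot is retired permanently if either of its atoms has score at least $\Gamma$ or has appeared in the stream. Hence $X_{k,o}\le\Gamma+2$ for every atom. The environment never uses $S_0$, so Assumption 1 holds.

### A.2 Proof of Theorem 1

First take no drift, a single input with $x^{(1)}=1$, and $\mathbb Ey=\pm1/(4\sqrt N)$. Le Cam's two-point method gives $\mathbb E\mathfrak R_T=\Omega(N^{-1/2})$ for one of the two signs. This proves the theorem when $\mu<N^{-1/2}$. Otherwise, it suffices to show that the environment above forces $\mathbb E\mathfrak R_T\ge\mu/40$.

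**Step 1: what the learner sees.** Cell masses never change. We may therefore draw in advance the cell of each stream point, or decide that it is $\bot$. Let $\mathcal F_j$ be generated by these choices, the learner's random seed, $S_0$, the variables $(p_l,d_l,e_l)_{l\le j}$, and the stream points of the first $j$ blocks.

Call an atom *seen* before block $j$ if it occurs in $S_0$ or in an earlier block. Given $\mathcal F_{j-1}$, bits $j,\dots,k$ of the keys of all unseen atoms are independent and uniform, because nothing so far has depended on them. Let $Z_j$ list the indicators $d_{j,o}$ of the seen atoms, together with the atoms of the non-null stream points in block $j$.

The learner's new information consists of the table $e_j$ and the new stream points with their keys. Condition on $(\mathcal F_{j-1},p_j,d_j,Z_j)$.

- For a seen atom, $e_{j,o}$ is determined by $\mathcal F_{j-1}$ and $Z_j$.
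- For unseen atoms, the entries $e_{j,o}$ are independent uniform bits.
- For a newly observed atom, key bits before $j$ are determined by $\mathcal F_{j-1}$. Bit $j$ equals $e_{j,o}$, because the atom survived. Later bits are uniform.

The law of the new information thus depends only on $(\mathcal F_{j-1},Z_j)$. Consequently,
$$\bar w_j\text{ is independent of }(p_j,d_j)\text{ given }(\mathcal F_{j-1},Z_j). \tag{7}$$

**Step 2: the learner has little correlation with $p_j$.** Let $\mathcal E\in\mathcal F_0$ be the event that all non-null offline and stream points lie in distinct cells. Then $\Pr(\mathcal E^c)\le(N+T)^2/M\le0.01$. On $\mathcal E$, the coordinates of $Z_j$ are independent given $(\mathcal F_{j-1},p_j)$.

Let $\lambda_p$ be the conditional mass function of $Z_j$ given $\mathcal F_{j-1}$ and $p_j=p$, and let $G(p)=\mathbb E[\bar w_j\mid\mathcal F_{j-1},p_j=p]$. By (7), $G$ depends on $p$ only through $\lambda_p$, so it is a polynomial. Integration by parts gives $\int_{-1}^12pG(p)\,dp=\int_{-1}^1(1-p^2)G'(p)\,dp$. This yields the usual fingerprinting identity
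$$2\,\mathbb E[\bar w_jp_j\mid\mathcal F_{j-1}]=\mathbb E\big[\bar w_j(1-p_j^2)\,\partial_p\log\lambda_p(Z_j)|_{p=p_j}\ \big|\ \mathcal F_{j-1}\big]. \tag{8}$$

On $\mathcal E$, the quantity $(1-p^2)\partial_p\log\lambda_p(Z_j)$ is a sum of three kinds of terms.

- An offline atom $o$ contributes $\zeta_{j,o}$, as one sees by differentiating its Bernoulli likelihood.
- An atom from an earlier block contributes $0$, because its slot is retired.
- A new stream point equals the atom $o$ of its cell with probability $(1-\theta_{j,o})/(2g-1)$. It contributes $(1-p^2)s/(2g-1+sp)$ if the slot of $o$ is active, and $0$ otherwise.

Terms of the last kind are conditionally independent and centered. Each is at most $2/g$ in absolute value, because $2g-1+sp\ge g(1+sp)$. The expected numbers of non-null points in $S_0$ and in one block are $\pi N$ and $\pi m$. Summing (8) over $j$, and using $X_{k,o}\le\Gamma+2$, Cauchy–Schwarz and (5), we get
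$$2\sum_{j=1}^k\mathbb E[\mathbf 1_{\mathcal E}\bar w_jp_j]\le\pi N(\Gamma+2)+\frac{2k\sqrt{m\pi}}g\le\frac k2 .$$
Therefore
$$\sum_{j=1}^k\mathbb E[\bar w_jp_j]\le0.26\,k. \tag{9}$$

**Step 3: most slots stay active.** Condition on $\mathcal F_0$, and let $o$ belong to a cell that contains no offline or stream point. Given $(\mathcal F_{j-1},p_j)$, the indicator $d_{j,o}$ is independent of $Z_j$, and hence of $\bar w_j$ by (7). Thus $(X_{j,o})_j$ is a martingale. By (6), its increments have second moment at most $4\mathbb E\theta_{j,o}=2/g$. Kolmogorov's inequality gives
$$\Pr\Big(\max_{j\le k}X_{j,o}\ge\Gamma\Big)\le\frac{2k}{g\Gamma^2}=\frac1{200}.$$
The expected fraction of slots ever retired is therefore at most $0.01+(N+T)/M$.

Let $\bar c_j$ be minus the average sign of the $M$ atoms deleted in block $j$. Given $(\mathcal F_{j-1},p_j)$, its mean is $p_j$ times the fraction of active slots, and its variance is at most $1/M$. Hence
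$$\mathbb E|\bar c_j-p_j|\le0.01+(N+T)/M+M^{-1/2}\le0.02. \tag{10}$$

**Step 4: the excess risk.** In block $j$, we have $\mathbb E_{\mathcal D_t}[yx^{(1)}]=\pi\bar c_j/(2g-1)$. The excess risk summed over that block is
$$\frac{m\pi}{2(2g-1)}\big(|\bar c_j|-\bar w_j\bar c_j\big)\ge\frac{m\mu}4\big(|p_j|-\bar w_jp_j-2|\bar c_j-p_j|\big).$$
Rounds after block $k$ have nonnegative excess risk. By (9), (10) and $\mathbb E|p_j|=1/2$,
$$\mathbb E\mathfrak R_T\ge\frac{km\mu}{4T}(0.5-0.26-0.04)\ge\frac\mu{40}.$$
The same bound holds for some fixed choice of the keys, and hence for a fixed $\mathcal D_0$. ∎

## B Omitted Details for Section 4

We first derive Theorem 2 from Proposition 1, and then prove the proposition.

### B.1 Proof of Theorem 2

#### B.1.1 Main Proof

The environment, the stream and the learner's code outside the oracle together form an analyst that sees $S_0$ only through the answers. We apply Proposition 1 with $\delta=1/N$. The number of queries is polynomial in $N,T,K$ and $\log|\mathcal Y|$, and we specify the load in each case below. Inaccurate answers contribute at most $1/N$ to $\mathbb E\mathfrak R_T$. All statements about accuracy refer to the event that every answer is accurate.

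**Case 1: $\rho=\sqrt T/N$.** Each selection receives at most one yes, so $U=T$ suffices. Lemma 1 bounds the excess risk of every round by $3B\alpha=\tilde O(B(N^{-1/2}+\rho))$.

**Reduction to Blocks.** In the other cases, $\rho\ge V/T$. For the second term of (2), this follows from $\rho^3=V/N^2$ and $\rho^2\le T/N^2$. For the last two terms, we have the stronger inequality
$$\rho^2\ge V/T. \tag{11}$$
For the third term, it follows from $\rho^5=V^2/(TN^2)$ and $\rho^3\le V/N^2$. For the fourth, it follows from $V\le T$. Thus $m\le2\rho T/V$, and $m\le T$ because $\rho\le1\le V$.

Put $\mathrm{gap}_j=P[\bar r_j\ell_{w_j}]-\min_wP[\bar r_j\ell_w]$. The excess risk in round $t$ of block $j+1$ is at most $\mathrm{gap}_j+2P|r_t-\bar r_j|$. The distance $P|r_t-\bar r_j|$ is at most the variation within blocks $j$ and $j+1$, and these variations sum to at most $2V$. Hence
$$\mathfrak R_T\le\frac{m+4mV}{T}+\frac1k\sum_{j=1}^k\mathrm{gap}_j\le10\rho+\frac1k\sum_{j=1}^k\mathrm{gap}_j. \tag{12}$$

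**Case 2: $\rho=(V/N^2)^{1/3}$.** The load is $U=k\le V/\rho=\rho^2N^2$. Lemma 1 gives $\mathrm{gap}_j\le3B\alpha=\tilde O(B(N^{-1/2}+\rho))$, and (12) finishes this case.

**Cases 3 and 4.** By Lemma 2, the functions in (4) take values in $[-1,1]$. Each selection receives at most one yes, so their load at any $(x,y)$ is at most
$$\sum_j\frac{|\bar r_j(x)-\tilde r_j(x)|}{BJ}\le2H.$$
Thus (3) holds on every run with $U=U_0+2H$, and $\alpha=\tilde O(N^{-1/2}+\rho)$.

*Pseudo-labels.* The potential $\mathbb E_{x\sim\mathcal D_0}\mathrm{KL}(\mathcal D_0(\cdot\mid x)\,\|\,\eta(\cdot\mid x))$ is nonnegative and initially at most $\log|\mathcal Y|$. A yes implies $Pq\ge\alpha$. By Hoeffding's lemma, the update changes the potential by at most $-\alpha Pq+\alpha^2/8\le-\alpha^2/2$. There are therefore at most $2\log|\mathcal Y|/\alpha^2<U_0$ updates, and every round completes a sweep with no yes. For $t$ in block $i$ and all $a,w$, it follows that
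$$\big|P[r_t\mathbf 1\{a_i=a\}(\hat\ell_{t,w}-\ell_w)]\big|\le3B\alpha. \tag{13}$$

Define
$$A_j^\circ(w)=\frac1m\sum_{i\le j}\ \sum_{t\in\text{block }i}P[r_t\omega_{ij}\hat\ell_{t,w}].$$
Since $\omega_{ij}=\sum_aa^{-1}\mathbf 1\{j-a<i\le j\}\mathbf 1\{a_i=a\}$, inequality (13) gives $|A_j^\circ(w)-P[\tilde r_j\ell_w]|\le3BJ\alpha$. Put $\xi_j=\max_w|A_j(w)-A^\circ_j(w)|$. The objective in (4), multiplied by $BJ$, is then uniformly within $\xi_j+3BJ\alpha$ of $P[\bar r_j\ell_w]$. By Lemma 1,
$$\mathrm{gap}_j\le2\xi_j+9BJ\alpha. \tag{14}$$

*Stream noise.* We bound $\mathbb E\xi_j$ without conditioning on accuracy. For $t$ in block $i$, the functions $r_t$, $\omega_{ij}$ and $\hat\ell_{t,w}$ are fixed before $x_t$ is used. Thus $A_j(w)-A_j^\circ(w)$ is a sum of martingale differences bounded by $1/m$. Its predictable variance is at most
$$v_j=\frac Bm\sum_{i\le j}P[\omega_{ij}^2].$$
We have $\sum_j\omega_{ij}^2\le1/a_i\le\min\{1,2u_i/H\}$. The triangle inequality gives $\sum_iP|\bar r_i-\bar r_{i-1}|\le V$, so $Pu_i\le2V$. Therefore
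$$\frac1k\sum_{j=1}^kv_j\le\frac Bm\min\Big\{1,\frac{4V}H\Big\}\le B\rho^2\min\Big\{\frac{V}{T\rho^3},\ \frac{4V^2}{TN^2\rho^5}\Big\}\le4B\rho^2. \tag{15}$$
The last step uses that $\rho$ equals the third or the fourth term of (2).

By (11), $1/\rho\le m$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives
$$\mathbb E\exp\big(\pm(A_j(w)-A_j^\circ(w))/\rho-v_j/\rho^2\big)\le1 .$$
Summing over both signs and all $w$, and applying Jensen's inequality, we get $\mathbb E\xi_j\le\mathbb Ev_j/\rho+\rho\log(2K)$. By (15), the average of $\mathbb E\xi_j$ is at most $(4B+\log(2K))\rho$. Combining this with (12) and (14) proves the theorem. ∎

#### B.1.2 Useful Lemmas

**Lemma 1.** *Let $F(w)=A(w)+Pq_w$. If all answers are $\alpha$-accurate, the output $\hat w$ of $\mathrm{Select}(A,q)$ satisfies $F(\hat w)\le\min F+3\alpha$.*

*Proof.* If the routine stops at level $v$, then $F(\hat w)\le v+\alpha$. If $v$ is the first level, then $v\le\min F$. Otherwise, every answer at the preceding level was no, so $\min F\ge v-1/N-\alpha$. The claim follows because $1/N\le\alpha$. If there is no yes, then $\min F\ge\min A+1-\alpha\ge F(\hat w)-\alpha$. ∎

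**Lemma 2.** *For every sequence of functions $r_t:\mathcal X\to[0,B]$ and every $x$,*
$$|\bar r_j(x)-\tilde r_j(x)|\le BJ\quad\text{for all }j\le k,\qquad\sum_{j=1}^k|\bar r_j(x)-\tilde r_j(x)|\le2BJH .$$

*Proof.* The lifetime $a_j(x)$ is nonincreasing in $j$, so each set $I_a=\{j\le k:a_j(x)=a\}$ is an interval. For $j\in\mathbb Z$, put $y^a_j=\bar r_j(x)$ if $j\in I_a$, and $y^a_j=0$ otherwise. Then
$$\bar r_j(x)-\tilde r_j(x)=\sum_a\Big(y_j^a-\frac1a\sum_{l=0}^{a-1}y^a_{j-l}\Big).$$
Each of the $J$ summands lies in $[-B,B]$, which proves the first claim.

The summand for $a=1$ vanishes. For $a\ge2$, its absolute values sum over $j$ to at most $\frac a2\sum_j|y^a_j-y^a_{j-1}|$. If $I_a$ is nonempty with last index $e$, then $u_e(x)\le H/a$. This bounds the total of all increments of $y^a$ other than the two boundary jumps and the increment at $e$. Hence $\sum_j|y_j^a-y^a_{j-1}|\le H/a+3B$. Since $a\le H$ and $B\ge1$, each value of $a$ contributes at most $2BH$. ∎

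### B.2 Proof of Proposition 1

#### B.2.1 Main Proof

**The Oracle.** Let $L=\lfloor\log_2U\rfloor+1$, so that $2^L>U$. The claim is trivial if $N<L+1$. Otherwise, take disjoint parts $S^0,\dots,S^L$ of the sample, each of size $n=\lfloor N/(L+1)\rfloor$. For a large universal constant $C$, set
$$\Lambda=C\log(2NQU/\delta),\qquad\tau=\frac{14\Lambda}{\sqrt n}+\frac{170\Lambda^2\sqrt U}{n},\qquad\alpha=7L\tau .$$
Define $h$ by $h(0)=0$ and $h'(u)=\min\{2,\max\{0,1+u\}\}$. For all $u,v\in\mathbb R$ and $\beta\in[0,1]$,
$$h(u+v)\le h(u)+h'(u)v+\frac{v^2}2,\qquad h(u)\ge u+\beta|u|-\frac{\beta^2}2. \tag{16}$$

The oracle keeps functions $f_0,\dots,f_L$ and counters $c_1,\dots,c_L$, all initially zero. Write $\tilde P_iq=\mathbb E_{S^i}[h'(f_i)q]$ for the reweighted empirical mean, and put $\Sigma=\sum_i2^ic_i$. The procedure $\mathrm{Test}(u)$ *fires* with probability $1/(1+e^{-\Lambda u/\tau})$. A query $(q,\theta)$ is handled in two steps.

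1. Sweep through $(i,\sigma)\in[L]\times\{\pm1\}$, running $\mathrm{Test}\big(\sigma(\tilde P_{i-1}q-\tilde P_iq)-4\tau\big)$. If a test fires, increment $c_i$ and update
$$f_{i-1}\leftarrow f_{i-1}-2\tau\sigma q,\qquad f_i\leftarrow f_i+\tau\sigma q .$$
If now $\Sigma>U$, *abort* and answer no from then on. Otherwise, restart the sweep.
2. After a sweep with no firing, answer yes exactly when $\mathrm{Test}(\tilde P_0q-\theta)$ fires.

There are at most $\lfloor U/2\rfloor+1\le U$ updates, and hence at most $(Q+U)(2L+1)$ tests. A test *errs* if it fires when $u<-\tau$ or stays silent when $u>\tau$. Each test errs with probability at most $e^{-\Lambda}$.

**Step 1: updates decrease a potential.** Put $\Psi_i=\mathbb E_{S^i}[h(f_i)]-Pf_i$ and $\Psi=\sum_{i=0}^L2^i\Psi_i$. Initially, $\Psi=0$. In an update at $(i,\sigma)$, the terms involving $Pq$ cancel. If the test did not err, then by (16) the change in $\Psi$ is at most
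$$2^i\Big(-\tau\sigma(\tilde P_{i-1}q-\tilde P_iq)+\tfrac32\tau^2\Big)\le-2^i\tau^2 .$$
Thus, if no test errs, the final state satisfies
$$\Psi\le-\tau^2\Sigma. \tag{17}$$

**Step 2: the potential cannot be very negative.** Define $b_0=U+c_1$ and $b_i=c_i+c_{i+1}$ for $i\ge1$, with $c_{L+1}=0$. Then $b_i\le2U$ and $\|f_i\|_\infty\le2\tau b_i$.

Fix $i$ and $b\in[2U]$. Consider the algorithm that runs the interaction and stops as soon as $b_i>b$. It outputs $f_i/(2\tau b)$ if the interaction ends with $b_i=b$, and the zero function otherwise. Fix the other sample parts and the analyst's randomness. The queries and the functions $f_0,\dots,f_L$ are then determined by the test outcomes.

Replace one point $z$ of $S^i$ by $z'$, keeping the past outcomes fixed. The log-odds of a comparison test involving $S^i$ change by at most $\varepsilon_*=4\Lambda/(n\tau)$. When $i=0$, the squared change for an answer test is at most $\varepsilon_*^2(q(z)^2+q(z')^2)/2$. No other test is affected. By (3), the squared changes over all tests that fire sum to at most $(b+1)\varepsilon_*^2\le2b\varepsilon_*^2$.

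Put $\varepsilon_b=30\Lambda^2\sqrt b/(n\tau)$. The choice of $\tau$ ensures that
$$5\Lambda\sqrt{2b}\,\varepsilon_*\le\varepsilon_b\le\min\{1/4,\ \tau\sqrt b/6\}.$$
By Lemma 3, the algorithm is $(\varepsilon_b,e^{-\Lambda})$-differentially private in $S^i$. Apply Lemma 4 and take a union bound over $i$ and $b$. Except with probability $2U(L+1)e^{-\Lambda/2}$, every final $f_i$ with $b_i\ge1$ satisfies
$$Pf_i-\mathbb E_{S^i}f_i\le3\varepsilon_{b_i}\mathbb E_{S^i}|f_i|+\frac{20\tau b_i\Lambda}{\varepsilon_{b_i}n}\le3\varepsilon_{b_i}\mathbb E_{S^i}|f_i|+\frac{b_i\tau^2}8 .$$
Using (16) with $\beta=3\varepsilon_{b_i}$ gives
$$\Psi_i\ge-\frac92\varepsilon_{b_i}^2-\frac{b_i\tau^2}8\ge-\frac{b_i\tau^2}4.$$
The final bound also holds when $b_i=0$, since then $f_i=0$. As $\sum_i2^ib_i=U+\frac32\Sigma$, we conclude that
$$\Psi\ge-\frac{\tau^2}4\Big(U+\frac32\Sigma\Big). \tag{18}$$
Together, (17) and (18) give $\Sigma\le2U/5$, so the oracle does not abort.

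**Step 3: accuracy.** Consider a second run with the same randomness, in which the comparison tests with $i=L$ are forced to stay silent. Its queries are independent of $S^L$. By Hoeffding's inequality, they all satisfy $|\mathbb E_{S^L}q-Pq|\le\tau$, except with probability $2Qe^{-n\tau^2/2}$.

In the real run, a firing at $i=L$ would cause an abort, because $2^L>U$. When there is no abort, the two runs therefore coincide, and $f_L=0$. After a silent sweep with no errors, $|\tilde P_{i-1}q-\tilde P_iq|\le5\tau$ for every $i$. Hence $|\tilde P_0q-Pq|\le(5L+1)\tau$, and the answer is accurate to $(5L+2)\tau\le\alpha$. For $C$ large enough, the three failure probabilities sum to at most $\delta$. ∎

#### B.2.2 Useful Lemmas

Recall that an algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr_S(E)\le e^\varepsilon\Pr_{S'}(E)+\delta$ for every output event $E$ and all samples $S,S'$ that differ in one point.

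**Lemma 3.** *Consider a bounded number of adaptively chosen binary tests, run on $S$ or on $S'$. Let $\Delta_t$ be the difference between the finite log-odds of test $t$ on $S$ and on $S'$, given the same earlier outcomes. Suppose that $\sum_{t\text{ fires}}\Delta_t^2\le s^2$ on every transcript, where $0<s\le1/4$. Then, for every event $E$ and every $\Lambda\ge1$,*
$$\Pr\nolimits_S(E)\le e^{5\Lambda s}\Pr\nolimits_{S'}(E)+e^{-\Lambda}.$$

*Proof.* Every test can fire, so $|\Delta_t|\le s$. Let $\gamma=1/(4s)\ge1$. Consider one test, with outcome $Y\in\{0,1\}$, firing probability $p$ under $S$, and log-odds difference $\Delta$. Its log-likelihood ratio is $Z=\Delta Y+\log(1-p+pe^{-\Delta})$.

Put $v=\gamma(1-e^{-\Delta})$. Then $v\ge\gamma\Delta-\gamma\Delta^2$ and $|v|\le1.2\gamma|\Delta|\le0.3$. Hence $\log(1+v)\ge v-v^2\ge\gamma\Delta-3\gamma^2\Delta^2$. Conditionally on the past,
$$\mathbb E_S\,e^{\gamma Z-3\gamma^2\Delta^2Y}\le(1+pv)(1-pv/\gamma)^\gamma\le1 .$$
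Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\Lambda}$, the total log-likelihood ratio is at most $3\gamma s^2+\Lambda/\gamma\le5\Lambda s$. This implies the claim. ∎

**Lemma 4.** *Let $0<\varepsilon\le1/4$ and $\Lambda\ge\max\{2,2\log n\}$. Suppose that an $(\varepsilon,e^{-\Lambda})$-differentially private algorithm maps $S\sim\mathcal D_0^n$ to a function $f$ with values in $[-1,1]$. Then, with probability at least $1-e^{-\Lambda/2}$,*
$$Pf-\mathbb E_Sf\le3\varepsilon\,\mathbb E_S|f|+\frac{10\Lambda}{\varepsilon n}.$$

*Proof.* Run the algorithm on $R=\lceil e^{\Lambda/2}\rceil$ independent samples $S_1,\dots,S_R$, obtaining $f_1,\dots,f_R$. Put $u_j=Pf_j-\mathbb E_{S_j}[f_j+3\varepsilon|f_j|]$, and add a dummy index with $f_0=0$ and $u_0=0$. Choose $j^*$ with probability proportional to $e^{\varepsilon nu_j/4}$. For fixed functions, each $u_j$ has sensitivity at most $2/n$. The pair $(j^*,f_{j^*})$ is therefore $(2\varepsilon,e^{-\Lambda})$-differentially private in the combined sample.

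Let $f^\pm$ denote positive and negative parts. For each $j\ge1$, exchange one point of $S_j$ with an independent copy, and apply privacy to $\mathbf 1\{j^*=j\}f_j^\pm$ evaluated at that point. Averaging over points and summing over $j$ gives
$$\mathbb E[Pf_{j^*}^+]\le e^{2\varepsilon}\,\mathbb E[\mathbb E_{S_{j^*}}f_{j^*}^+]+Re^{-\Lambda},\qquad \mathbb E[Pf_{j^*}^-]\ge e^{-2\varepsilon}\,\mathbb E[\mathbb E_{S_{j^*}}f_{j^*}^-]-Re^{-\Lambda}.$$
Both $e^{2\varepsilon}-1$ and $1-e^{-2\varepsilon}$ are at most $3\varepsilon$, so $\mathbb Eu_{j^*}\le2Re^{-\Lambda}\le4/n$. The exponential weights lose at most $4\log(R+1)/(\varepsilon n)$ in expectation relative to the maximum. Hence $\mathbb E\max_ju_j\le5\Lambda/(\varepsilon n)$.

This maximum is nonnegative, so it exceeds $10\Lambda/(\varepsilon n)$ with probability at most $1/2$. If $\beta$ is the failure probability of one run, independence gives $(1-\beta)^R\ge1/2$. Thus $\beta\le1/R\le e^{-\Lambda/2}$. ∎
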